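# Derating Thresholds for the Network Flow Problem Under Cycle Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study minimum-cost flows in lossless networks where each line flow is a nonlinear function of the potential difference across the line, and these differences have a common limit $\phi$. A known way around the resulting non-convex cycle constraints is to derate the lines. We ask how much derating any efficient method needs: for which $\psi$ can one compute a point that is feasible at limit $\phi$ and costs no more than the optimum at limit $\psi$? We consider linear costs and the worst case over $n$-node networks with arbitrary positive line weights, for large $n$. For the sine law of electric power networks, with $\phi\le\pi/2$, we find a sharp threshold. If $\psi=(a\phi/n)^{1/3}$, one linear program suffices when $a<8+16/\sqrt3$, and the task is NP-hard when $a>8+16/\sqrt3$. For the pipe laws of water and gas networks, $\psi=\phi/(n-1)$ is achievable. There, an improvement by any fixed power of $n$ is NP-hard, and a superlogarithmic improvement would refute the Exponential Time Hypothesis.**

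## I. Introduction

Consider a network in which a commodity is injected at some nodes and withdrawn at others, and in which the injections must be chosen within given bounds at least cost. If flows can be routed freely up to the line capacities, the problem is convex. In electric power, water and gas networks, however, flows are set by nodal potentials. The potential differences must sum to zero around every cycle, and this makes the problem non-convex.

Zholbaryssov and Domínguez-García [1] treat these applications in one model. One of their methods lowers the capacities along cycles until the cycle constraints can be dropped safely. It covers networks in which each edge lies on at most two fundamental cycles, and they leave its accuracy open. Their method suggests a question about all algorithms: *how much line capacity must be given up to make the problem tractable?*

Earlier work does not determine this quantity. Feasibility of lossless power flow is strongly NP-hard [2], and hardness results are known for other potential-based flows [3], but these do not give a gap that grows with the network. On the positive side, there are tests that certify a given injection [4]–[6], convex restrictions around an operating point [7], and approximation schemes for bounded treewidth that tolerate small violations [8]. To our knowledge, none of these comes with a matching lower bound on the required derating.

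We first give a convex inner approximation for every topology and every flow law in the model. It is a convex *relaxation* of the derated problem that is also a *restriction* of the original one. We then show that, for the sine law, it is asymptotically optimal among polynomial-time methods, including the leading constant, unless P = NP. The attainable angle limit is of order $n^{-1/3}$, whereas uniformly lowering the capacities of the classical flow problem attains only order $n^{-1}$. Finally, we show that for pipe laws this simpler method is already optimal up to a logarithmic factor, under the Exponential Time Hypothesis (ETH).

These are worst-case statements. Our hard networks have long cycles and weights that differ by polynomial factors. When the weights along a cycle are nearly equal, the margins of [1] can be much milder.

## II. Preliminaries

### A. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ nodes, $\ell$ edges and oriented incidence matrix $M$. Let $L\le n$ be the length of its longest cycle, with $L=2$ for a tree. The edges have weights $\gamma_{ij}>0$, and $\Gamma=\operatorname{diag}(\gamma)$. Flows are antisymmetric: $f_{ji}=-f_{ij}$.

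A *law* is a continuous, odd, strictly increasing function $g$ on $[-\phi,\phi]$, with inverse $h$. Potentials $\theta$ produce flows $f_{ij}=\gamma_{ij}g(\theta_i-\theta_j)$ and injections $u=Mf$. We call $\theta_i-\theta_j$ the *drop* on the edge. For $0<\psi\le\phi$, define

$$\mathcal U(\psi)=\{M\Gamma g(M^\top\theta):\ \|M^\top\theta\|_\infty\le\psi\}.$$

### B. Problem Formulation

Consider

$$\mathbf P(\psi):\quad \min\ F(u)\quad\text{subject to}\quad u\in\mathcal U(\psi),\quad \underline u\le u\le\overline u .$$

Let $J(\psi)$ be its value, with $J(\psi)=\infty$ if it is infeasible. The problem of [1] is $\mathbf P(\phi)$. Passing to $\mathbf P(\psi)$ multiplies every line capacity by $g(\psi)/g(\phi)$.

In complexity statements, $g$ and $\phi$ are fixed, the input data are rational, and $F$ is linear with positive coefficients. Given a sequence $\psi_n\le\phi$, we consider only $n$ above a constant that may depend on $g$, $\phi$ and the sequence.

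An algorithm *attains level* $\psi_n$ if, on every instance, it either returns a feasible point of $\mathbf P(\phi)$ of cost at most $J(\psi_n)$, or correctly reports that $\mathbf P(\psi_n)$ is infeasible. Such an algorithm solves both of the following promise problems.

- **Gap**$(\psi_n)$: given also a rational $B$, distinguish $J(\psi_n)\le B$ from $J(\phi)>B$.
- **Feas**$(\psi_n)$: distinguish $J(\psi_n)<\infty$ from $J(\phi)=\infty$.

### C. Application Examples

The *sine law* is $g(x)=\sin x$ with $0<\phi\le\pi/2$. It describes lossless power networks with fixed voltage magnitudes.

A *pipe law* is $g(x)=\operatorname{sgn}(x)|x|^{1/\beta}$ with rational $\beta>1$. Gas networks have $\beta=2$, and water networks have $\beta=2$ or $\beta=1.85$.

## III. Convex Inner Approximations for General Networks

For a set $K\subset\mathbb R^2$ with $K=-K$, define

$$\mathcal R(K)=\{Mf:\ \text{for some }\vartheta\in\mathbb R^n,\ (\vartheta_i-\vartheta_j,\ f_{ij}/\gamma_{ij})\in K\ \text{on every edge}\}.$$

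This set is convex when $K$ is. It contains $\mathcal U(\psi)$ when $K$ contains the arc

$$\mathcal A_\psi=\{(x,g(x)):|x|\le\psi\}.$$

Line-by-line relaxations of this kind are standard [9]. The next lemma shows when they contain only feasible injections. Its proof follows the difference of two flows around a cycle, a classical device in network sensitivity analysis [10].

**Lemma 1.** Let $K=-K$ lie in $[-\bar x,\bar x]\times[-g(\phi),g(\phi)]$. Suppose that $s,q\ge0$ satisfy

$$h(y)\le sx+q\quad\text{for all }(x,y)\in K,\qquad s\bar x+(L-1)q\le\phi. \tag{1}$$

Then $\mathcal R(K)\subseteq\mathcal U(\phi)$.

*Proof.* Take $f$ and $\vartheta$ as in the definition of $\mathcal R(K)$. Extend $g$ continuously to $\mathbb R$ with slope one outside $[-\phi,\phi]$. The function

$$\theta\mapsto\sum_{\{i,j\}\in\mathcal E}\gamma_{ij}\int_0^{\theta_i-\theta_j}g(x)\,dx-f^\top M^\top\theta$$

depends only on $M^\top\theta$ and is coercive in that variable. At a minimizer $\theta$, the flow $\hat f=\Gamma g(M^\top\theta)$ satisfies $M\hat f=Mf$. Thus $z=f-\hat f$ is a circulation. It remains to show that $\theta_v-\theta_w\le\phi$ for every ordered pair of adjacent nodes $v,w$.

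If $z_{vw}\ge0$, then $g(\theta_v-\theta_w)\le f_{vw}/\gamma_{vw}\le g(\phi)$, as required.

If $z_{vw}<0$, there is a simple path from $v$ to $w$ along which $z$ is positive. Otherwise, the set of nodes reachable from $v$ by such paths would have negative net outflow. The path forms a cycle with $\{v,w\}$, so it has at most $L-1$ edges. On each of them,

$$\theta_i-\theta_j<h(f_{ij}/\gamma_{ij})\le s(\vartheta_i-\vartheta_j)+q .$$

Summing gives $\theta_v-\theta_w\le s(\vartheta_v-\vartheta_w)+(L-1)q\le\phi$. □

Consequently, if a convex set $K\supseteq\mathcal A_\psi$ satisfies the hypotheses of Lemma 1, then

$$\mathcal U(\psi)\subseteq\mathcal R(K)\subseteq\mathcal U(\phi). \tag{2}$$

Minimizing $F$ over $\mathcal R(K)$, subject to the injection bounds, then attains level $\psi$. The choice $s=0$ gives the exact limit of uniform capacity reduction.

**Proposition 1.** Let $\mathcal G$ contain a cycle, let $g$ be any law, and let $0<\psi\le\phi$. The inclusion

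$$\{Mf:\ |f_{ij}|\le\gamma_{ij}g(\psi)\text{ on every edge}\}\subseteq\mathcal U(\phi)$$

holds for all positive weights if and only if $(L-1)\psi\le\phi$.

*Proof.* For sufficiency, apply Lemma 1 with $K=[-\psi,\psi]\times[-g(\psi),g(\psi)]$, $s=0$ and $q=\psi$.

For necessity, let $v_1,\dots,v_L$ be a longest cycle. Give weight $1$ to the edges $\{v_j,v_{j+1}\}$, $j<L$, and a small weight $\omega$ to all other edges. Send $g(\psi)$ units from $v_1$ to $v_L$ along the unit-weight path. Suppose that $\theta$ realizes these injections at limit $\phi$. Flow balance on $\{v_1,\dots,v_j\}$ gives

$$g(\theta_{v_j}-\theta_{v_{j+1}})\ge g(\psi)-\ell\omega g(\phi).$$

Hence $\phi\ge\theta_{v_1}-\theta_{v_L}\ge(L-1)\,h\big(g(\psi)-\ell\omega g(\phi)\big)$. Let $\omega\to0$. □

## IV. The Threshold for Electric Power Networks

We now state the main result.

**Proposition 2.** Consider the sine law with $0<\phi\le\pi/2$. Fix $a>0$, and let

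$$\psi_n=\Big(\frac{a\phi}{n}\Big)^{1/3},\qquad a^*=8+\frac{16}{\sqrt3}\approx17.24 .$$

(a) If $a<a^*$, then level $\psi_n$ is attained in polynomial time by solving one linear program.

(b) If $a>a^*$, then Gap$(\psi_n)$ is NP-hard.

Both parts rest on one identity. Put $t_*=(1-\sqrt3)/2$ and $\kappa=(6\sqrt3-9)/4$, so that $a^*=6/\kappa$. Expanding the right-hand side shows that

$$t^3-\frac{3t-1}{4}-\kappa(1-t)=(t-t_*)^2(t+2t_*). \tag{3}$$

### A. Below the Threshold

**Lemma 2.** As $\psi\to0$, uniformly over $(x,y)\in\operatorname{conv}\mathcal A_\psi$,

$$\arcsin y\le\Big(1-\frac{\kappa\psi^2}{6}\Big)x+\frac{\kappa\psi^3}{6}+O(\psi^5).$$

*Proof.* Write $(x,y)=\mathbb E(\psi T,\sin\psi T)$ for a random variable $T\in[-1,1]$, and let $t=\mathbb ET=x/\psi$. Taylor expansion gives

$$\arcsin y=x+\frac{\psi^3}{6}\,(t^3-\mathbb ET^3)+O(\psi^5).$$

It therefore suffices to prove $t^3-\mathbb ET^3\le\kappa(1-t)$.

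Suppose $t\le1/2$. Since $4T^3-3T+1=(T+1)(2T-1)^2\ge0$, we have $\mathbb ET^3\ge(3t-1)/4$. The claim follows from (3), because $t+2t_*<0$.

Suppose $t>1/2$. Then $\mathbb ET^3-t^3=\mathbb E[(T-t)^2(T+2t)]\ge0$, and the claim again holds. □

*Proof of Proposition 2(a).* Fix a rational $c$ with $a\phi<c<a^*\phi$. Let $\psi$ be the largest multiple of $1/n$ with $n\psi^3\le c$. Then $n\psi^3\to c$, so $\psi\ge\psi_n$ for large $n$.

Cover $\mathcal A_\psi$ by polynomially many rational squares of side $\psi^4$, each within $O(\psi^4)$ of the arc. Let $K$ be the convex hull of these squares and their negatives. This polygon is computable in polynomial time, and all its points are within $O(\psi^4)$ of $\operatorname{conv}\mathcal A_\psi$. For large $n$, it lies in $[-2\psi,2\psi]\times[-\sin\phi,\sin\phi]$.

By Lemma 2, the first inequality in (1) holds with $s=1-\kappa\psi^2/6$ and $q=\kappa\psi^3/6+O(\psi^4)$. The second holds for large $n$, because

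$$2s\psi+(n-1)q\to\kappa c/6<\phi .$$

Thus (2) holds, and minimizing over $\mathcal R(K)$ is a linear program of polynomial size. □

### B. A Hard Family of Linear Systems

We use the hardness of Label Cover [11], [12]. An instance is a bipartite graph with sides $\mathcal X,\mathcal Y$, in which all vertices of $\mathcal X$ have the same positive degree. Each edge $(v,w)$ carries a map $\pi_{vw}:\Sigma\to\Sigma$. A labeling of the vertices by $\Sigma$ satisfies this edge if $\pi_{vw}$ sends the label of $v$ to that of $w$. For every $\sigma>0$, there is a finite $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\sigma$ of the edges.

Encoding such instances by polytopes goes back to [13]. The averaging over subsets of labels below is the biased long code, as in [14]. A *$\delta$-solution* of a linear system violates no row by more than $\delta$.

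**Lemma 3.** For every $\varepsilon>0$, there are rationals $m$ and $\delta\in(0,1)$ for which the following problem is NP-hard. The input consists of integers $N\le D\le S$, written in unary, and a system

$$\underline\alpha\le A\xi\le\overline\alpha,\qquad \xi\in\mathbb R^D,$$

with integer data and at most $S$ rows. The matrix $A$ is nonnegative with row sums at most $S$, and the rows include $-S\le\xi_i\le S$ for every $i$. Put $\xi_0=0$ and $t_j=\xi_j-\xi_{j-1}$ for $1\le j\le N$. The task is to distinguish two cases.

- **(Y)** Some solution has $\xi_N=0$, all $|t_j|\le1$, and $\frac1N\sum_jt_j^3=m$.
- **(N)** Every $\delta$-solution has all $|t_j|\le2$ and $\frac1N\sum_jt_j^3\ge m+\kappa-\varepsilon$.

*Proof.* By (3), we can choose positive integers $d_1<d$, with $d_1$ even, such that $\tau=3d_1/(2d)-1$ lies in $(-1,0)$ and is close enough to $t_*$ that

$$\frac{\tau^3-(3\tau-1)/4}{1-\tau}\ge\kappa-\frac\varepsilon2. \tag{4}$$

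Let $\rho\in(0,1/4)$ be a small rational, and take a Label Cover instance with $\sigma=\rho^2$. Introduce a variable $z_{v,l}$ for every vertex $v$ and label $l$. Impose

$$0\le z_{v,l}\le1,\qquad \sum_lz_{v,l}=1,\qquad 0\le z_{w,\pi_{vw}(l)}-z_{v,l}\le1,$$

the last for every edge $(v,w)$ and label $l$.

Assign one index $j$ to each of the $N_1=|\mathcal X|d^{|\Sigma|}$ pairs $(v,\chi)$, where $v\in\mathcal X$ and $\chi:\Sigma\to\{1,\dots,d\}$. For this index, impose

$$2(\xi_j-\xi_{j-1})=-2+3\sum_{l:\,\chi(l)\le d_1}z_{v,l}. \tag{5}$$

Append $-\tau N_1$ further indices, each with the constraint $\xi_j-\xi_{j-1}=1$. Their number is an integer because $d_1$ is even. Thus $N=(1-\tau)N_1$. Set

$$m=\frac{(3\tau-1)/4-\tau}{1-\tau}.$$

*Satisfiable instances.* Let $z$ be the indicator of a satisfying labeling. A fraction $d_1/d$ of the first $N_1$ increments equal $1/2$, and the rest equal $-1$. Their mean is $\tau$, so $\xi_N=0$. Both values satisfy $t^3=(3t-1)/4$, so the mean of all $N$ cubes is $m$.

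*Instances of value at most $\rho^2$.* Consider a $\delta_0$-solution, where $\delta_0=\rho/(8|\Sigma|)$. For each $v$, every partial sum of the $z_{v,l}$ lies in $[-\rho/8,1+\rho/4]$. Hence $\sum_l|z_{v,l}|\le2$ and $|t_j|\le2$.

Call $v\in\mathcal X$ *heavy* if $z_{v,l}\ge2\rho$ for some $l$, and give it such a label. Label each $w\in\mathcal Y$ uniformly at random from $\{l:z_{w,l}\ge\rho\}$, a set of size at most $2/\rho$. Choose all labels left undefined arbitrarily. Every edge at a heavy vertex is then satisfied with probability at least $\rho/2$. So at most a fraction $2\rho$ of $\mathcal X$ is heavy.

If $v$ is not heavy, then $\sum_lz_{v,l}^2\le4\rho$. For uniformly random $\chi$, the events $\chi(l)\le d_1$ are independent. Half the right-hand side of (5) therefore has mean $\tau+O(\rho)$ and variance $O(\rho)$. It follows that the mean of $|t_j-\tau|$ over $j\le N_1$ is $O(\sqrt\rho)$. Hence

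$$\frac1N\sum_jt_j^3\ge\frac{\tau^3-\tau}{1-\tau}-O(\sqrt\rho),$$

with an absolute implied constant. By (4), this is at least $m+\kappa-\varepsilon$ once $\rho$ is small enough.

*Normal form.* Give each variable a partner, constrain the two to sum to zero, and use the partner in place of every negative occurrence. The absolute coefficients of each original row sum to at most $3|\Sigma|+4$. So, with $\delta=\delta_0/(3|\Sigma|+5)$, a $\delta$-solution of the new system gives a $\delta_0$-solution of the old one. List all other variables after $\xi_1,\dots,\xi_N$, choose a sufficiently large $S$ of polynomial magnitude, and add the rows $-S\le\xi_i\le S$. □

### C. Above the Threshold

Our networks are built from three elements.

- A *chain* is a path of equally weighted edges whose interior nodes have degree two and zero injection. Since $g$ is injective, all its edges have the same drop.
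- A *free* node has injection bounds exceeding the total capacity of its edges.
- A *sensor* is an edge of weight $n^{-4}$. It carries negligible flow but keeps the potentials of its ends within $\phi$ of each other.

Lines with tight limits are used to couple angles in [2]. Here all lines have the same limit, so we obtain precision by making the chains long.

*Proof of Proposition 2(b).* Fix a rational $c$ with $a^*\phi<c<a\phi$. Since $\kappa c/6>\phi$, we can choose $\varepsilon>0$, the corresponding $m$ and $\delta$ of Lemma 3, and a rational $B$ such that

$$\frac{cm}{6}<B<\frac{c(m+\kappa-\varepsilon)}{6}-\phi. \tag{6}$$

Take a system from Lemma 3. Its proof allows $S$ to exceed any given constant, and all limits below are as $S\to\infty$. Set $k=S^5$, $R=S^4$ and $n_0=RNk$.

*Construction.* The network has the following parts.

1. The *trunk* is a path $v_0,\dots,v_{n_0}$ made of $RN$ consecutive unit-weight chains of $k$ edges each. The junctions $v_{bk}$, $0\le b\le RN$, are free.
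2. Each variable $\xi_i$ has a free node $p_i$.
3. Each row $r$ has a node $w_r$. Whenever $A_{ri}>0$, a chain of $kS$ edges of weight $A_{ri}$ joins $p_i$ to $w_r$.
4. Sensors join $v_0$ to every $w_r$ and to $v_{n_0}$. For $1\le b\le RN$, a sensor joins $v_{bk}$ to $p_{j(b)}$, where $j(b)\in\{1,\dots,N\}$ and $j(b)\equiv b\pmod N$.

The trunk thus repeats the increments $t_1,\dots,t_N$ a total of $R$ times. It contains almost all nodes, since $n=n_0+O(S^8)$ and $S^9\le n_0\le S^{10}$.

Let $\psi$ be the largest multiple of $1/n$ with $n\psi^3\le c$. Then $\psi\le\psi_n$, $\psi=O(S^{-3})$ and $1/\psi=O(S^{10/3})$. In particular,

$$n_0\psi^3\to c,\qquad S\psi\to0,\qquad \frac{S}{k\psi}\to0. \tag{7}$$

Bound the injection at $w_r$ by

$$\underline\alpha_r-\frac\delta2\le-\frac S\psi\,u_{w_r}\le\overline\alpha_r+\frac\delta2. \tag{8}$$

Give $v_i$ the price $n-i$ per unit of injection, and give every other node the price $n$. The construction takes polynomial time.

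*Two estimates.* Consider potentials with $\theta_{v_0}=0$ that respect the limit $\phi$ and are affine along every chain. Define

$$\xi_i=\frac{\theta_{p_i}}{k\psi},\qquad x_b=\frac{\theta_{v_{bk}}-\theta_{v_{(b-1)k}}}{k}.$$

Since $|\theta_{w_r}|\le\phi$, the drop on each edge of the chain from $p_i$ to $w_r$ is $\psi\xi_i/S+O(1/(kS))$. If all $|\xi_i|\le2S$, flow balance at $w_r$ and (7) give

$$-\frac S\psi\,u_{w_r}=(A\xi)_r+O\Big(\frac S{k\psi}+S^2\psi^2+\frac{S}{\psi n^4}\Big)=(A\xi)_r+o(1). \tag{9}$$

Next, the cost is the sum over the edges of the price difference times the flow. The price falls by one along each trunk edge and is constant on all other chains. There are at most $n$ sensors, and each contributes at most $n^{-3}$ in absolute value. Hence $F(u)=-k\sum_b\sin x_b+o(1)$. If all $|x_b|\le3\psi$, then $n_0\psi^5\to0$ gives

$$F(u)=-\theta_{v_{n_0}}+\frac k6\sum_bx_b^3+o(1). \tag{10}$$

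*Case (Y).* Take the solution $\xi$ from Lemma 3. Set $\theta_{v_0}=\theta_{w_r}=0$, $\theta_{p_i}=k\psi\xi_i$ and $\theta_{v_{bk}}=k\psi\xi_{j(b)}$, and interpolate along the chains.

Since $\xi_N=0$, we have $\theta_{v_{n_0}}=0$ and $x_b=\psi t_{j(b)}$. Every sensor has zero drop, and every other drop has absolute value at most $\psi$. By (9), the bounds (8) hold. By (10), the cost is $cm/6+o(1)$. Thus (6) gives $J(\psi_n)\le B$.

*Case (N).* Take any potentials feasible for $\mathbf P(\phi)$, normalized so that $\theta_{v_0}=0$. Apply (8) to the row $-S\le\xi_i\le S$. The single chain of this row carries a flow of absolute value at most $(1+o(1))\psi$. Because $\phi\le\pi/2$, its drop obeys a bound of the same form. Hence $|\xi_i|\le2S$.

Now (8) and (9) show that $\xi$ is a $\delta$-solution. The sensors give

$$|\theta_{v_{n_0}}|\le\phi,\qquad |\theta_{v_{bk}}-\theta_{p_{j(b)}}|\le\phi,\qquad |\theta_{p_N}|\le2\phi .$$

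Therefore $x_b=\psi t_{j(b)}+O(1/k)=\psi\,(t_{j(b)}+o(1))$ for every $b$, including those with $j(b)=1$. By (N) and (10),

$$F(u)\ge-\phi+\frac{c(m+\kappa-\varepsilon)}6-o(1),$$

uniformly over feasible potentials. Thus (6) gives $J(\phi)>B$. □

## V. Feasibility in Water, Gas, and Power Networks

The preceding reduction uses the cost to cancel the linear part of the sine. We now give a reduction without costs that also covers pipe laws.

We use ETH in the form supplied by the sparsification lemma [15]: there is $\sigma_0>0$ such that 3SAT cannot be decided in time $O(2^{\sigma_0N})$, where $N$ counts variables and clauses together.

**Proposition 3.** Let $\nu=1$ for a pipe law and $\nu=3$ for the sine law.

(a) If $n\psi_n^\nu\le\phi$, then level $\psi_n$ is attained in polynomial time. For a pipe law, so is level $\phi/(n-1)$.

(b) If $n\psi_n^\nu\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then Feas$(\psi_n)$ is NP-hard.

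(c) If $n\psi_n^\nu/\log n\to\infty$ and ETH holds, then Feas$(\psi_n)$ has no polynomial-time algorithm.

*Proof.* For the sine law, (a) follows from Proposition 2(a).

For a pipe law, Proposition 1 gives a linear program attaining $\psi=\phi/(n-1)$, but its data may be irrational. To obtain rational data, let $K_0=\operatorname{conv}\mathcal A_\psi$. The only point of $K_0$ with $y=g(\psi)$ has $x=\psi$. By compactness and homogeneity, there are constants $s,\eta>0$, depending only on $\beta$, with $h(y)\le sx+(1-2\eta)\psi$ on $K_0$. A sufficiently close symmetric rational polygon $K\supseteq K_0$ satisfies the same bound with $q=(1-\eta)\psi$. Only constant relative accuracy is needed, and (1) holds for large $n$. This proves (a).

*Parameters for (b) and (c).* For both laws, $h$ is convex on $[0,g(\phi)]$ and $\frac12$-Hölder on its domain. Define

$$\Delta(y)=\min\{h(y)-h(y/4)-h(3y/4),\ \ h(y/3)-h(y/4)\}.$$

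There is a constant $c_1>0$ with $\Delta(y)\ge c_1h(y)^\nu$ on $[0,g(\phi)]$. For pipe laws, this follows from homogeneity. For the sine law, the power series of $\arcsin$ bounds the two terms below by $3y^3/32$ and $y/12$.

Let $k$ be a large even integer, and put $\zeta=\phi/k$. We can compute a power $y_0$ of $1/2$ such that $\psi=h(y_0)$ satisfies

$$\Delta(y_0)>8\zeta,\qquad \psi^\nu=O(1/k). \tag{11}$$

*Construction.* Take a 3SAT formula of size $N$. All chains below have unit weights and, except for the first, $k$ edges.

1. A free node $o$ is joined by a chain of $k/2$ edges to a node $o'$ with injection $y_0$.
2. Each literal has a free node.
3. Each variable has a *split node* with injection $-y_0$ and a *middle node* with injection $0$. Each of the two is joined by chains to both literals of the variable. Sensors join the split node to $o$ and the middle node to $o'$.
4. Each clause has a node with injection in $[-3y_0,-y_0]$. It is joined by chains to its literals and by a sensor to $o$.

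Attach zero-injection leaves to $o$ until $n=5Nk$. The total capacity $\omega$ of the sensors is $O(n^{-3})$. For large $n$, changing the argument of $h$ by at most $\omega$ therefore changes its value by at most $\zeta$. In particular, $y_0>\omega$.

*A satisfying assignment gives feasibility at limit $\psi$.* Put the true literals at potential $k\psi$, and put $o'$ and the middle nodes at $k\psi/2$. Put all other nodes outside the chain interiors at zero, and interpolate along the chains. All injection bounds hold, and no drop exceeds $\psi$ in absolute value.

*Feasibility at limit $\phi$ gives a satisfying assignment.* Write $X_i=(\theta_i-\theta_o)/k$. The values at the two ends of a sensor differ by at most $\zeta$. Flow balance at $o'$ gives $2X_{o'}\ge\psi-\zeta$.

Fix a variable. Let $X,X'$ be the values at its literals and $X_{\rm mid}$ the value at its middle node. The flows $g(X-X_{\rm mid})$ and $g(X_{\rm mid}-X')$ differ by at most $\omega$, so

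$$X+X'\ge2X_{\rm mid}-\zeta\ge\psi-4\zeta .$$

The flows $y,y'$ from the two literals into the split node consequently satisfy

$$h(y)+h(y')\ge\psi-6\zeta,\qquad y+y'\le y_0+\omega. \tag{12}$$

Call a literal *active* if its flow into the split node is at least $y_0/4$. Suppose both literals are active, and let $\tilde y=\min\{y,3y_0/4\}\in[y_0/4,3y_0/4]$. Then $y\le\tilde y+\omega$ and $y'\le y_0-\tilde y+\omega$. By convexity of $h$ and (11),

$$h(y)+h(y')\le h(y_0/4)+h(3y_0/4)+2\zeta<\psi-6\zeta,$$

which contradicts (12). So each variable has at most one active literal.

Each clause node receives at least $y_0/3-\omega$ from one of its literals. That literal has value at least $h(y_0/3)-2\zeta$. The drop on its chain to the split node is therefore at least $h(y_0/3)-3\zeta\ge h(y_0/4)$, so it is active. Making all active literals true satisfies the formula.

*Choice of $k$.* By (11), $n\psi^\nu\le c_2N$, where $c_2$ depends only on $g$ and $\phi$. The reduction to Feas$(\psi_n)$ is thus valid whenever $n\psi_n^\nu\ge c_2N$.

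For (b), take $k=2N^{\lceil2/\varepsilon\rceil}$. Then $n^\varepsilon\ge N^2\ge c_2N$ for large $N$.

For (c), fix any rational $\sigma>0$ and take $k=2^{\lceil\sigma N\rceil}$. Since $\log_2n\ge\sigma N$, the reduction is valid for large $N$. A polynomial-time algorithm would then decide 3SAT in time $2^{C\sigma N}N^{O(1)}$, with $C$ independent of $\sigma$. For small $\sigma$, this contradicts ETH. □

**Remark 1.** In terms of flow capacity, an efficient method for a pipe law can compete with the network derated to a fraction $n^{-1/\beta}$ of its capacities. Competing with the fraction $n^{-1/\beta+\varepsilon}$ is NP-hard. For gas networks, the critical exponent is therefore $1/2$, compared with $1/3$ for power networks.

## VI. Concluding Remarks

We determined how much derating is needed to handle nonlinear cycle constraints efficiently, in the worst case over topologies and weights. For lossless power networks with linear costs, the threshold is $(a^*\phi/n)^{1/3}$, and a line-by-line linear relaxation reaches every smaller constant. For pipe laws, uniform capacity reduction has the optimal exponent unless P = NP.

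Two gaps remain. For pipe laws, the attainable level and the ETH bound differ by a logarithmic factor. For the sine law without costs, the same logarithmic gap remains in $\psi^3$.
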